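\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lp}{{\Lambda'}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Multi-linear Learning Curves Meet Leave-One-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-linear Gaussian process (MLGP) is a Bayesian version of low-rank tensor regression. The main theorem of Yu, Li and Liu describes its average case learning curve by self-consistency equations, which they derive by solving an approximate partial differential equation. Read as an exact equality, that theorem is false. We prove that the equations hold up to an explicit relative error, at every sample size, for every rank and every task hierarchy. The proof uses the Sherman--Morrison formula and the Efron--Stein and Cauchy--Schwarz inequalities, and it treats full-rank and rank-deficient priors together. The explicit bound needs fourth moments of the features. With no additional assumption, the relative error still tends to zero as the sample sizes grow.
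\end{abstract}

\section{Introduction}

Related regression tasks can share data, and a learning curve measures how much they gain. It records the expected prediction error on each task as a function of the sample sizes. For a Gaussian process (GP), this is the expectation of a random matrix inverse, which rarely has a closed form.

\citet{sollich1999} and \citet{sollich2002} approximated the single task curve by the solution of a scalar equation. \citet{ashton2012} extended the approximation to correlated tasks. \citet[Theorem 2.2]{yu2017} state the corresponding equations for MLGP, in a full-rank and a rank-deficient form. These derivations add offset variables to the posterior precision, treat sample sizes as continuous, replace the mean of a ratio by a ratio of means, and solve the resulting differential equations along characteristics. They do not bound the errors of these steps.

Random matrix theory has rigorous results for equations of the same type \citep{benaych2016,louart2021,cheng2024,misiakiewicz2024}. Those works control much more than an average posterior variance, and their proofs are correspondingly long. This leaves the question of how little is needed for the learning curve itself.

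In this paper, we give a short and complete argument. Removing one example yields an exact identity, which is the self-consistency equation plus a remainder. One matrix inequality, used three times, bounds that remainder. No differential equation, inverse of the prior covariance, or tail bound is involved.

The statement we prove differs from the printed one, and it has to. The printed equality fails already for one task and one example, and so does the lower bound asserted along with it (Section~\ref{sec:examples}). The printed rank-deficient formula also has two non-commuting factors in the wrong order (Appendix~\ref{app:order}). We correct the order, keep the whole class of models, and replace equality by a two-sided multiplicative bound. The separate oracle inequality of \citet{yu2017} is not treated here.

\section{The Learning Curve and Its Deterministic Counterpart}

\subsection{Multi-linear Gaussian Processes}

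There are $T=T_2\cdots T_M$ tasks, with task covariance $C=\otimes_{m=2}^M K_m$. Each $K_m$ is positive semidefinite, of any rank. The input kernel has a finite feature map $\phi$, so it has an eigenfunction expansion under the input distribution:
\[
\phi(x)K_1\phi(x')^\top=\psi(x)^\top\Lambda\,\psi(x'),\qquad
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad
\E[\psi(x)\psi(x)^\top]=I_d .
\]
Let $\mathbf e_t$ be the $t$th coordinate vector, and put
\[
\Lp=C\otimes\Lambda,\qquad P_t=\mathbf e_t\mathbf e_t^\top\otimes I_d .
\]
Thus $P_t$ is the projection written $P_{t_1,\dots,t_M}$ by \citet{yu2017}. The MLGP prior is the law of the functions $f_t(x)=g^\top\Lp^{1/2}(\mathbf e_t\otimes\psi(x))$, where $g\sim\mathcal N(0,I)$.

Task $t$ has $n_t\ge0$ examples and independent Gaussian noise of variance $\sigma_t^2>0$. The $N=\sum_t n_t\ge1$ training inputs and the test input are i.i.d. The \emph{learning curve} $\epsilon_t$ is the posterior variance of $f_t$ at the test input, averaged over all inputs. We assume $C_{tt}\tr\Lambda>0$, since a task with zero prior variance has zero error and does not affect the others.

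Define
\[
L_t=\sigma_t^{-1}\Lp^{1/2}(\mathbf e_t\otimes I_d),\qquad
S_t=L_tL_t^\top=\sigma_t^{-2}\Lp^{1/2}P_t\Lp^{1/2},\qquad
\eta_t=\epsilon_t/\sigma_t^2 .
\]
The letters $s,t$ index tasks and $i,j$ index examples. We write $L_i,S_i,\eta_i$ for the quantities of the task containing example $i$. The vectors $z_i=L_i\psi(x_i)$ are independent, with $\E[z_iz_i^\top]=S_i$. After division by its noise level, the $i$th output is $g^\top z_i$ plus standard Gaussian noise. The posterior covariance $Q$ of $g$ and the learning curve are therefore given by
\begin{equation}\label{eq:Q}
Q=\Big(I+\sum_i z_iz_i^\top\Big)^{-1},\qquad \eta_t=\tr(S_t\,\E Q).
\end{equation}

\subsection{Self-Consistency Equations}

The deterministic counterpart of \eqref{eq:Q} is
\begin{equation}\label{eq:R}
R=R(\eta)=\Big(I+\sum_i\frac{S_i}{1+\eta_i}\Big)^{-1},\qquad
F_t(\epsilon)=\sigma_t^2\tr(S_tR).
\end{equation}
Put $B=\sum_s\frac{n_s}{\sigma_s^2+\epsilon_s}P_s$. Then $R=(I+\Lp^{1/2}B\Lp^{1/2})^{-1}$, and so
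\begin{align}
F_t(\epsilon)&=\tr P_t\big(\Lp^{-1}+B\big)^{-1}
&&\text{if $\Lp$ has full rank,}\label{eq:full}\\
F_t(\epsilon)&=\tr P_t\big(\Lp-\Lp(B^{-1}+\Lp)^{-1}\Lp\big)
&&\text{for any rank, if all $n_s>0$.}\label{eq:low}
\end{align}
The second line is the Woodbury identity. With the order of factors corrected, the two cases of the theorem of \citet{yu2017} are thus the single assertion $\epsilon=F(\epsilon)$. To study it, we compare $\E Q$ with $R$.

\subsection{Connection Between the Two Matrices}

Let $Q_i$ be $Q$ with example $i$ removed, and put $q_i=z_i^\top Q_iz_i$. The matrix $Q_i$ is independent of $z_i$. The Sherman--Morrison formula reads
\begin{equation}\label{eq:SM}
Q_iz_i=(1+q_i)\,Qz_i,\qquad
Q_i-Q=Qz_iz_i^\top Q_i=\frac{Q_iz_iz_i^\top Q_i}{1+q_i}.
\end{equation}

\begin{proposition}\label{prop:identity}
With $r_i=(q_i-\eta_i)z_i-S_iQ_iz_i$, we have
\[
\E Q-R=\sum_i\frac{\E[Qz_ir_i^\top]}{1+\eta_i}\,R .
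\]
\end{proposition}

\begin{proof}
Independence gives $\E[Q_i]S_i=\E[Q_iz_iz_i^\top]$. Hence, by \eqref{eq:SM},
\[
\E[Q]S_i=\E[(1+q_i)Qz_iz_i^\top]-\E[Qz_iz_i^\top Q_i]S_i
=(1+\eta_i)\,\E[Qz_iz_i^\top]+\E[Qz_ir_i^\top].
\]
Divide by $1+\eta_i$ and sum over $i$. The left side sums to $\E[Q](R^{-1}-I)$, and the first term on the right sums to $I-\E Q$. Cancel $-\E Q$ and multiply on the right by $R$.
\end{proof}

Discarding the $r_i$ gives $\epsilon=F(\epsilon)$, so this computation already replaces the method of characteristics. It remains to bound what was discarded.

\subsection{Theoretical Analysis}

Let $\kappa\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:kappa}
\Var\big(\psi(x)^\top A\,\psi(x)\big)\le\kappa\|A\|_F^2
\qquad\text{for every symmetric }A .
\end{equation}
We have $\kappa\le\E|\psi(x)|^4$, so $\kappa$ is finite when the features have fourth moments. For centered Gaussian features, $\kappa=2$ in every dimension. Define the signal-to-noise ratio, the smallest nonzero sample size and the effective dimension by
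\[
\rho=\max_t\tr S_t=\max_t\frac{C_{tt}\tr\Lambda}{\sigma_t^2},\qquad
n_*=\min_{t:\,n_t>0}n_t,\qquad
\deff=\frac{(\tr\Lambda)^2}{\tr\Lambda^2}.
\]

\begin{theorem}\label{thm:main}
Suppose $\kappa<\infty$, and put
\[
\mu=1+\kappa,\qquad\gamma=1+\mu\rho,\qquad\nu=\max(n_*,\deff),\qquad
\delta=\frac{4\mu\gamma^4}{\sqrt\nu}.
\]
For $\Lp$ of any rank, all sample sizes and every task $t$, the following hold.
\begin{enumerate}
\item[(a)] $e^{-\delta}R\preceq\E Q\preceq e^{\delta}R$. In particular,
\[
e^{-\delta}F_t(\epsilon)\le\epsilon_t\le e^{\delta}F_t(\epsilon).
\]
\item[(b)] The system $\bar\epsilon=F(\bar\epsilon)$ has exactly one nonnegative solution, and $|\log(\epsilon_t/\bar\epsilon_t)|\le(1+\rho)\delta$.
\end{enumerate}
\end{theorem}

We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{boucheron2013}. If $X$ and $X_1,\dots,X_N$ are square integrable functions of $N$ independent variables, and $X_j$ does not depend on the $j$th variable, then $\Var X\le\sum_j\E(X_j-X)^2$. We also use that $0\preceq A\preceq A'$ implies $\|A\|_F^2\le\tr(AA')\le\|A'\|_F^2$.

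\begin{proof}
Write $\E_i$ for expectation over $z_i$ alone. Let $A,A'\succeq0$ depend only on the other examples. Then
\begin{equation}\label{eq:mom}
\E_i\big[(z_i^\top Az_i)(z_i^\top A'z_i)\big]\le\mu\,\tr(S_iA)\tr(S_iA').
\end{equation}
Indeed, the two traces are the means. By \eqref{eq:kappa} the covariance is at most $\kappa\|L_i^\top AL_i\|_F\|L_i^\top A'L_i\|_F$, and each norm is at most the corresponding trace.

\medskip\noindent\emph{Step 1: one matrix inequality.} We claim that
\begin{equation}\label{eq:key}
Q_iS_iQ_i\preceq\gamma^2\,\E_i[Qz_iz_i^\top Q].
\end{equation}
Fix a vector $v$ and let $Y=(v^\top Q_iz_i)^2$, so that $\E_iY=v^\top Q_iS_iQ_iv$. Since $\tr(S_iQ_i)\le\rho$, inequality \eqref{eq:mom} gives $\E_i[(1+q_i)Y]\le\gamma\,\E_iY$. The convex function $y^{-2}$, $y>0$, lies above its tangent at $\gamma$. Therefore
\[
\E_i(v^\top Qz_i)^2=\E_i\frac{Y}{(1+q_i)^2}
\ge\E_i\Big[\Big(\frac3{\gamma^2}-\frac{2(1+q_i)}{\gamma^3}\Big)Y\Big]
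\ge\frac{\E_iY}{\gamma^2},
\]
which is \eqref{eq:key}. As $\sum_iQz_iz_i^\top Q=Q-Q^2\preceq Q$, summing gives
\begin{equation}\label{eq:sum}
\sum_i\E[Q_iS_iQ_i]\preceq\gamma^2\,\E Q .
\end{equation}

\medskip\noindent\emph{Step 2: $q_i$ is close to $\eta_i$.} Fix an example $i$, in task $t$. Put $A_i=L_t^\top Q_iL_t$ and
\[
h_i^2=\E\|A_i\|_F^2=\E\tr(S_tQ_iS_tQ_i).
\]
In \eqref{eq:sum}, keep the $n_t$ equal terms of task $t$ and take the trace against $S_t$. This gives $n_th_i^2\le\gamma^2\eta_t$. Also $A_i\preceq L_t^\top L_t=\sigma_t^{-2}C_{tt}\Lambda$, so $h_i^2\le\rho^2/\deff$. Together,
\begin{equation}\label{eq:h}
h_i^2\le\gamma^2(1+\eta_i)/\nu .
\end{equation}

Let $X=\tr(S_tQ)$, whose mean is $\eta_t$. For each example $j$, of any task, let $X_j=\tr(S_tQ_j)$ and $w_j=z_j^\top QS_tQz_j$. By \eqref{eq:SM}, $0\le X_j-X\le z_j^\top Q_jS_tQ_jz_j$. Apply \eqref{eq:mom} and then \eqref{eq:key}:
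\[
\E_j(X_j-X)^2\le\mu\big(\tr(S_tQ_jS_jQ_j)\big)^2
\le\mu\gamma^4(\E_jw_j)^2\le\mu\gamma^4\,\E_jw_j^2 .
\]
Let $H$ be the matrix with columns $L_t^\top Qz_j$. The $w_j$ are the diagonal entries of $H^\top H$, and $HH^\top=L_t^\top(Q-Q^2)L_t\preceq A_i$. Hence
\[
\sum_jw_j^2\le\|H^\top H\|_F^2=\|HH^\top\|_F^2\le\|A_i\|_F^2,
\qquad\text{so}\qquad
\sum_j\E(X_j-X)^2\le\mu\gamma^4h_i^2 .
\]
The last sum bounds $\Var X$ by Efron--Stein, and it also bounds its own term $\E(X_i-X)^2$. Thus $\E(X_i-\eta_i)^2\le4\mu\gamma^4h_i^2$. Given the other examples, $q_i=\psi(x_i)^\top A_i\psi(x_i)$ has mean $X_i$ and variance at most $\kappa\|A_i\|_F^2$. Therefore
\begin{equation}\label{eq:q}
\E(q_i-\eta_i)^2\le(\kappa+4\mu\gamma^4)h_i^2\le5\mu\gamma^4h_i^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the remainder.} Fix $v\ne0$. Put $u=Rv$, $\alpha_i^2=\E(v^\top Q_iz_i)^2$ and $\beta_i^2=u^\top S_iu$. We have $|v^\top Qz_i|\le|v^\top Q_iz_i|$ by \eqref{eq:SM}. Moreover
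\[
\E\big[(v^\top Q_iz_i)^2(z_i^\top u)^2\big]\le\mu\alpha_i^2\beta_i^2,\qquad
\E(z_i^\top Q_iS_iu)^2=\E|A_iL_i^\top u|^2\le h_i^2\beta_i^2,
\]
the first by \eqref{eq:mom}. Apply Cauchy--Schwarz to each of the two terms of $r_i$, then use \eqref{eq:q} and \eqref{eq:h}:
\[
\big|\E[v^\top Qz_i\,r_i^\top u]\big|
\le(\sqrt5\,\mu\gamma^2+1)\,h_i\alpha_i\beta_i
\le\frac\delta\gamma\sqrt{1+\eta_i}\;\alpha_i\beta_i .
\]
Let $a=v^\top\E[Q]v$ and $b=v^\top Rv$. By \eqref{eq:sum}, $\sum_i\alpha_i^2\le\gamma^2a$. By \eqref{eq:R}, $\sum_i\beta_i^2/(1+\eta_i)\le u^\top R^{-1}u=b$. Proposition~\ref{prop:identity} and Cauchy--Schwarz now give
\[
|a-b|\le\frac\delta\gamma\sum_i\frac{\alpha_i\beta_i}{\sqrt{1+\eta_i}}\le\delta\sqrt{ab}.
\]
With $y=|\log(a/b)|$, this says $2\sinh(y/2)\le\delta$, so $y\le\delta$. This is the matrix inequality in (a). Its trace against $\sigma_t^2S_t$ is the scalar one.

\medskip\noindent\emph{Step 4: the fixed point.} The map $G_t(\xi)=\tr(S_tR(\xi))$ sends $[0,\infty)^T$ into $(0,\rho]^T$. The latter set contains $\eta$ and is complete for the metric $D(\xi,\xi')=\max_t|\log(\xi_t/\xi_t')|$. For $y\le\log\rho$, the slope of $\log(1+e^y)$ is at most $\theta=\rho/(1+\rho)$. So for $\xi,\xi'\in(0,\rho]^T$ we have $1+\xi_s\le e^{\theta D(\xi,\xi')}(1+\xi_s')$ for all $s$, and hence $R(\xi)\preceq e^{\theta D(\xi,\xi')}R(\xi')$. By symmetry, $G$ is a $\theta$-contraction. It has a unique fixed point $\bar\eta$, and $D(\eta,\bar\eta)\le D(\eta,G(\eta))+\theta D(\eta,\bar\eta)$. That is,
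\begin{equation}\label{eq:stable}
D(\eta,\bar\eta)\le(1+\rho)\,D(\eta,G(\eta)).
\end{equation}
Part (a) gives $D(\eta,G(\eta))\le\delta$, which proves (b) with $\bar\epsilon_t=\sigma_t^2\bar\eta_t$.
\end{proof}

For given $\kappa$, $\rho$ and $\nu$, the error does not depend on the number of tasks, the number of modes or the ranks. It is small when every sampled task has many examples. It is also small when $\deff$ is large, even if each task has a single example. Tasks with no examples are covered as well.

Truncation removes the moment condition, at the cost of the rate (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:limit}
Fix any MLGP model, with $\kappa$ finite or not. The solution $\bar\epsilon$ exists and is unique. As $n_*\to\infty$, both $\epsilon_t/F_t(\epsilon)$ and $\epsilon_t/\bar\epsilon_t$ tend to $1$ for every task $t$.
\end{corollary}

\subsection{Relation to Other Methods}

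The full-rank equations are those of \citet{ashton2012}, who present them as an approximation. Proposition~\ref{prop:identity} is a form of the classical leave-one-out computation for sample covariance matrices \citep{silverstein1995}. Building $R$ from expected traces first, and passing to the fixed point afterwards, follows \citet{louart2018}. The metric in Step 4 is due to \citet{thompson1963}, and \citet{louart2020} uses a related contraction for resolvent equations.

Among rigorous results with several covariances, \citet{benaych2016} treat Gaussian mixtures by integration by parts. The closest in generality is \citet{louart2021}, who allows unequal second moments and assumes only moment bounds on quadratic forms. That work gives additive bounds at complex spectral parameters, through a much longer development. For one task, \citet{cheng2024} and \citet{misiakiewicz2024} prove multiplicative bounds with high probability under tail assumptions. These results are stronger than ours in several respects, and the validity of such equations for well-behaved features is not new.

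The closest in technique are \citet{derezinski2021} and \citet{mourtada2022}. The former bound the bias of an unregularized inverse in the semidefinite order, for identically distributed rows. They combine leave-one-out and Cauchy--Schwarz with a condition like \eqref{eq:kappa}, and they condition on a subspace embedding event. The latter use exchangeability and Sherman--Morrison to bound ridge risk up to a constant factor for bounded features. Step 1 is in the same spirit.

Our simplification is to let \eqref{eq:key} control all three quantities that arise: the size of $A_i$, the Efron--Stein sum, and $\sum_i\alpha_i^2$. No preliminary estimate of the random spectrum is then needed, and neither is an exceptional event.

\section{Examples}\label{sec:examples}

Two examples show why Theorem~\ref{thm:main} needs an error term, and why that term must depend on the features.

\subsection{Independent Function Values}

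This model is of the exactly solvable kind considered by \citet{sollich2002}. Take one task with $C=1$ and $\sigma^2=1$. Let $x$ be uniform on $\{1,\dots,d\}$, let $\phi(x)=\mathbf e_x^\top$ and $K_1=I$, and take $N=d$. Then $\Lambda=I/d$ and $\psi(x)=\sqrt d\,\mathbf e_x$. For every $d$,
\[
F(\epsilon)=\frac{1+\epsilon}{2+\epsilon},\qquad
\bar\epsilon=\frac{\sqrt5-1}{2}=0.618\ldots
\]
A point observed $k$ times has posterior variance $1/(1+k)$. Here $k$ is binomial with parameters $d$ and $1/d$, so
\[
\epsilon=\E\frac1{1+k}=\frac{d}{d+1}\Big(1-\big(1-\tfrac1d\big)^{d+1}\Big).
\]
This equals $1/2$ at $d=1$ and $7/12$ at $d=2$, and it tends to $1-1/e=0.632\ldots$ as $d\to\infty$. So $\bar\epsilon$ is in general neither the learning curve, nor a lower bound for it, nor an upper bound.

For even $d$, split the examples equally between two perfectly correlated tasks with unit noise. Then $\Lp$ is rank-deficient, while $\epsilon_t$ and $\bar\epsilon_t$ keep the values above. The matrix $B$ is scalar, so the order of factors in \eqref{eq:low} is immaterial. The rank-deficient equality therefore fails too.

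\subsection{Gaussian Linear Regression}

Take one task with $x\sim\mathcal N(0,I_d)$, kernel $x^\top x'/d$, $\sigma^2=1$ and $N=d$. The eigenvalues, noise and sample size are the same as before. Now $\kappa=2$, $\rho=1$ and $\nu=d$, so Theorem~\ref{thm:main} gives $\epsilon\to(\sqrt5-1)/2$.

The two examples have different limits. Hence no formula in the eigenvalues, noise levels and sample sizes alone can be exact. Nor can its error tend to zero with $\nu$ uniformly over feature distributions. The first example has $\kappa=d$ for $d\ge2$, which is why the theorem does not force its error to vanish.

\section{Discussion and Conclusion}

The MLGP learning curve equations are the leading part of an exact leave-one-out identity. For fixed $\kappa$ and $\rho$, their relative error is $O(\max(n_*,\deff)^{-1/2})$. The rank of the prior plays no role once one works with the posterior covariance of the whitened weights.

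We have not optimized the constants. The factor $\gamma^4$ makes the bound numerically weak when the noise is small, and we do not claim that the exponent $1/2$ is sharp. It would be useful to have an equally short proof with the posterior signal-to-noise ratio in place of $\rho$. Another question is for which feature distributions $\bar\epsilon$ is a true lower bound.

\appendix
\section{Supplementary: Rank Deficiency and Heavy Tails}

\subsection{Order of Factors in the Rank-Deficient Formula}\label{app:order}

\citet{yu2017} print $(B^{-1}+\Lp)^{-1}\Lp^2$ where \eqref{eq:low} has $\Lp(B^{-1}+\Lp)^{-1}\Lp$. The two matrices have the same trace, and they are equal when $B$ commutes with $\Lp$. Their traces against $P_t$ can differ. For example, take $d=1$ and
\[
\Lp=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
B=\begin{pmatrix}10&0\\0&1\end{pmatrix},\qquad\text{so that}\qquad
(B^{-1}+\Lp)^{-1}\begin{pmatrix}1\\1\end{pmatrix}=\begin{pmatrix}5/6\\1/12\end{pmatrix}.
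\]
For the first task, \eqref{eq:low} gives $1-11/12=1/12$. The printed expression gives $1-5/3=-2/3$, which cannot be a variance.

\subsection{Proof of Corollary~\ref{cor:limit}}\label{app:cor}

Step 4, up to and including \eqref{eq:stable}, does not use $\kappa$. It therefore suffices to show that $\epsilon_t/F_t(\epsilon)\to1$. We compare both $\E Q$ and $R$ with $R_0=(I+\sum_iS_i)^{-1}$.

For all $u,v$ we have $v^\top Qv\ge2v^\top u-u^\top Q^{-1}u$. Take $u=R_0v$ and average. This gives $\E Q\succeq R_0$, the matrix form of the bound of \citet{opper1999}.

For the other direction, fix $0<c<1$. Choose $\ell$ so large that $\Sigma=\E[\psi\psi^\top\mathbf 1_{|\psi|\le\ell}]\succeq cI$. Define
\[
\tilde\psi=\Sigma^{-1/2}\psi\,\mathbf 1_{|\psi|\le\ell},\qquad
\tilde L_t=L_t\Sigma^{1/2},
\]
and mark the resulting quantities with a tilde. Each $\tilde z_i$ is either $z_i$ or $0$, so $Q\preceq\tilde Q$. Also $cS_t\preceq\tilde S_t\preceq S_t$, and $\tilde\psi$ is bounded with $\E[\tilde\psi\tilde\psi^\top]=I$.

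With $\nu$ replaced by $n_*$, Proposition~\ref{prop:identity} and Steps 1--3 use nothing about $L_t$ except $\tr S_t\le\rho$. They give $\E\tilde Q\preceq(1+o(1))\tilde R$ as $n_*\to\infty$. If $n_s>0$, then $\tilde R^{-1}\succeq I+n_s\tilde S_s/(1+\rho)$, and $\tilde S_s$ has rank at most $d$. Hence
\[
\tilde\eta_s\le(1+o(1))\tr(\tilde S_s\tilde R)\le(1+o(1))\frac{(1+\rho)d}{n_s}\to0 .
\]
It follows that $\tilde R\preceq(1+o(1))c^{-1}R_0$. Since $c<1$ was arbitrary,
\[
R_0\preceq\E Q\preceq(1+o(1))R_0 .
\]
In particular $\eta_s\le(1+o(1))d/n_s\to0$ whenever $n_s>0$. So $R_0\preceq R\preceq(1+o(1))R_0$ as well. Taking traces against $S_t$ gives $\epsilon_t/F_t(\epsilon)\to1$ for every task. \qed

\end{document}
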